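# Which Motifs Determine Mean Spike Correlations in Dense Neuronal Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif theories predict the mean correlation in a neuronal network from the frequencies of small connection patterns, counted separately for each combination of cell populations. We ask how well any such theory can be guaranteed to work. We use linear response theory for large networks of $N$ identical cells, with weights of order $1/N$ and a fixed stability margin. The division into $M$ populations may be chosen optimally for each network.

We treat every finite family of motifs that is closed under connected subgraphs and consists of trees and motifs on at most three cells. The worst-case uncertainty that the family leaves in the normalized mean covariance is of order $1$, $1/M$ or $1/M^2$, or it vanishes for $M\ge2$. We give a graphical criterion for each case.

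Second order motifs give $1/M$, a rate attained by the resumming formula of Hu, Trousdale, Josić and Shea-Brown. Adding all third order motifs and all three-cell motifs does not improve this rate. In contrast, one fourth order motif, together with its subgraphs, determines the mean covariance exactly in the large network limit from only two populations.

## 1 Introduction

Cortical circuits contain some small connection patterns, or *motifs*, more often than chance predicts (Song et al., 2005). They also produce correlated spiking. Linear response theory connects these observations by writing spike covariances as sums over paths in the network (Pernice et al., 2011; Trousdale et al., 2012).

Hu et al. (2013) resummed these paths to predict the network-averaged covariance from the connection probability and the frequencies of diverging and chain motifs. They pointed to two ways of refining the prediction: count larger motifs, or divide the cells into more populations. Later work showed numerically that a good division can replace several orders of motifs, and proposed a heuristic for finding one (Hu et al., 2014).

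How far can these refinements go? We answer this question without fixing a formula. We choose the best division of a network into $M$ populations and record its motif frequencies. We then ask how much the mean covariance can vary among all networks that produce the same record. For large dense networks with a fixed stability margin, and $M\ge2$, the worst-case answers include the following.

| Motifs recorded, with their subgraphs | Remaining uncertainty |
|---|---|
| single connections | $\Theta(1)$ |
| all motifs with two connections | $\Theta(1/M)$ |
| all motifs with three connections, and all motifs on three cells | $\Theta(1/M)$ |
| $\bullet\leftarrow\bullet\to\bullet$ and $\bullet\to\bullet\to\bullet\leftarrow\bullet\leftarrow\bullet$ | $\Theta(1/M^2)$ |
| $\bullet\leftarrow\bullet\leftarrow\bullet\to\bullet\to\bullet$ | $0$ |

Thus accuracy does not improve steadily with motif order. It stalls at orders two and three, and the uncertainty disappears at order four. Converging motifs do not appear in the path expansion of the covariance, yet they can improve the rate. Our main theorem shows that no further rates occur for families made of trees and motifs on at most three cells.

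Sections 2 and 3 set up the model and define the uncertainty. Section 4 states the classification and gives explicit predictors, and Section 5 describes the networks behind the lower bounds. The proofs follow the Discussion.

## 2 Network model and measure of collective activity

### 2.1 Linear response approximation of the mean covariance

We consider $N$ identical cells with synaptic weight $w$, zero-frequency response $\tilde A$, and uncoupled power $\tilde C^0$. The adjacency matrix is $\mathbf W^0$, and self-connections are allowed. As in Hu et al. (2013), the matrix of total covariances is

$$\tilde{\mathbf C}=\tilde C^0(I-\tilde Aw\mathbf W^0)^{-1}(I-\tilde Aw\mathbf W^{0T})^{-1}.$$

Write $b(j,i)=\mathbf W^0_{ij}$, so that $b(j,i)=1$ when $j\to i$. We use the inner product $\langle u,v\rangle=N^{-1}\sum_iu(i)v(i)$ and its norm, and write $1$ for the constant vector. Define

$$(Bv)(j)=\frac1N\sum_i b(j,i)v(i),\qquad z=N\tilde Aw,\qquad Z=zB,\qquad x=(I-Z)^{-1}1 .$$

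The entry $x(j)$ measures the influence of cell $j$ on the summed activity. The quantity we wish to predict is

$$F=\|x\|^2=\frac{1}{N\tilde C^0}\sum_{i,j}\tilde{\mathbf C}_{ij}.$$

It is the normalized mean covariance from which Hu et al. estimate the mean correlation coefficient, through $\rho^{\rm avg}\approx(F-1)/(N-1)$.

### 2.2 Admissible networks

Fix $z>0$ and $\Lambda>1$. A network is *admissible* if $Z$ has spectral radius below one and $\|(I-Z)^{-1}\|\le\Lambda$. The Hilbert–Schmidt norm of $B$ is at most one, and $\|Bv\|_\infty,\|B^Tv\|_\infty\le\|v\|$. Hence

$$\|x\|\le\Lambda,\qquad \|x\|_\infty\le1+z\Lambda .$$

The letters $c$ and $C$ denote positive constants that may depend on $z$, $\Lambda$ and the family of motifs, but not on $N$ or $M$.

## 3 Graphical structure of networks with several populations

### 3.1 Motifs and their frequencies

A *motif* is a connected directed graph without loops or repeated edges. Reciprocal edges are allowed. The *order* of a motif is its number of edges.

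Let $\chi_1,\dots,\chi_M$ be the indicators of a division $P$ of the cells into populations, some of which may be empty. Assign populations $a_1,\dots,a_v$ to the vertices of a motif. Its *labelled frequency* is

$$N^{-v}\sum_{i_1,\dots,i_v}\ \prod_k\chi_{a_k}(i_k)\prod_{k\to l}b(i_k,i_l).$$

As in Hu et al. (2013), a cell may occur more than once. A *family* $\mathcal F$ is a finite, nonempty set of motifs that is closed under taking connected subgraphs.

We describe a path by its arrows, read from left to right. The diverging motif is $\leftarrow\rightarrow$, the converging motif is $\rightarrow\leftarrow$, and the chain is $\rightarrow\rightarrow$. We need three more kinds of path.

- An *outward zigzag* is $\leftarrow(\leftarrow\rightarrow)^k\rightarrow$, with $k\ge1$.
- An *inward zigzag* is $\rightarrow(\rightarrow\leftarrow)^k\leftarrow$, with $k\ge1$.
- A *source-centred path* has four edges, of which the middle two are $\leftarrow\rightarrow$.

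The shortest outward zigzag consists of two chains of length two leaving a common cell. We call it the $(2,2)$ diverging motif.

### 3.2 The uncertainty left by a family of motifs

Two divided networks are *$\zeta$-close* if their labelled frequencies differ by at most $\zeta$ for every motif in $\mathcal F$. Define

$$E(\mathcal F,M)=\lim_{\zeta\downarrow0}\ \sup_{b:\,N\ge1/\zeta}\ \min_{P}\ \sup_{(b',P')}|F(b')-F(b)| .\tag{1}$$

Here $b$ and $b'$ are admissible, $P$ and $P'$ have $M$ populations, and $(b',P')$ is $\zeta$-close to $(b,P)$. The second network may have any size. The limit exists by monotonicity.

A lower bound on $E$ limits every predictor that sees only the labelled frequencies, up to an arbitrarily small measurement error. Such a predictor cannot distinguish the two networks, so it errs by at least half the gap on one of them.

## 4 Impact of the choice of motifs on the accuracy of prediction

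### 4.1 Results: four rates

**Theorem 4.1.** *Fix $z>0$ and $\Lambda>1$. Let $\mathcal F$ be a family in which every motif is a tree or has at most three cells.*

*(a) If $\mathcal F$ lacks the diverging motif, then $c\le E(\mathcal F,M)\le C$ for all $M$.*

*(b) If $\mathcal F$ contains an outward zigzag, then $E(\mathcal F,M)=0$ for all $M\ge2$, while $E(\mathcal F,1)>0$.*

*(c) Suppose $\mathcal F$ contains the diverging motif and the chain, but no outward zigzag. If it also contains an inward zigzag or a source-centred path, then $c/M^2\le E(\mathcal F,M)\le C/M^2$.*

*(d) In all other cases, $c/M\le E(\mathcal F,M)\le C/M$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

Every motif of order at most three is a tree or has at most three cells. Neither these motifs nor any motif on three cells contains a path with four edges. This gives the second and third rows of the table in the Introduction, and the other rows follow directly. Adding motifs cannot increase $E$, so $E=0$ for $M\ge2$ whenever all motifs up to some order $r\ge4$ are recorded.

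High order alone does not help. One may add to the second order motifs all chains up to any fixed length, and all diverging motifs up to that length in which one branch is a single edge. The rate remains $1/M$.

### 4.2 First theory: second order resumming attains the optimal rate

Let $H$ average a vector within each population, and set $\Theta=I-H$. The second order formula of Hu et al. (2013), averaged over its blocks, is

$$F_{\rm res}=\|u\|^2+\|\Theta Zu\|^2,\qquad u=(I-HZH-HZ\Theta ZH)^{-1}1.$$

For one population this equals $(1+z^2q_{\rm div})/(1-zp-z^2q_{\rm ch})^2$, where $p$ is the connection probability and $q_{\rm div},q_{\rm ch}$ are the excess motif frequencies.

**Proposition 4.2.** *There is $M_0=M_0(z,\Lambda)$ such that, for $M\ge M_0$, every admissible network has a division into $M$ populations with $|F_{\rm res}-F|\le C/M$.*

The proof is in Appendix C. By Theorem 4.1(d), no other formula can guarantee a better rate from the same data. This remains so if the formula may also use all third order and three-cell motifs.

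### 4.3 Improved theory: one fourth order motif and two populations

Let $f=\sum_a\gamma_a\chi_a$ be constant on each population. Approximate $x$ by $\hat x=1+Zf$. The residual of this approximation is

$$1-(I-Z)\hat x=Z(1-f+Zf).$$

Set $G^{kl}_{ab}=\langle B^k\chi_a,B^l\chi_b\rangle$. For $k,l\le2$, these numbers are sums of labelled frequencies of the $(2,2)$ diverging motif and its subgraphs. Let $\mathbf 1$ be the vector of $M$ ones. The squared norms of $\hat x$ and of the residual are

$$\hat F=1+2z\,\mathbf 1^TG^{01}\gamma+z^2\gamma^TG^{11}\gamma,$$

$$\delta^2=z^2\left[(\mathbf 1-\gamma)^TG^{11}(\mathbf 1-\gamma)+2z(\mathbf 1-\gamma)^TG^{12}\gamma+z^2\gamma^TG^{22}\gamma\right].$$

We choose $\gamma$ to minimize $\delta$, which is a least squares problem in $M$ unknowns.

**Proposition 4.3.** *For every admissible network and every division,*

$$\big|\sqrt F-\sqrt{\hat F}\big|\le\Lambda\delta .$$

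*Every admissible network has a division into two populations for which*

$$\delta\le z(1+z)(1+z\Lambda)/\sqrt N .$$

The motif counts therefore supply both a prediction and a rigorous error bar. The two populations are not clusters of similar cells. Each cell is tagged at random, with a probability that increases linearly with $x(j)$. The tag is a poor description of any one cell, but its noise averages out after one step of propagation. The $(2,2)$ motif certifies that this averaging has occurred. The proof is in Appendix D.

### 4.4 Correlations at all timescales

At nonzero frequencies the gain $z$ is complex, and the normalized mean cross-spectrum is again $\|(I-zB)^{-1}1\|^2$. We use the same predictor with complex $\gamma$, defining $\hat F$ and $\delta^2$ as squared norms.

**Proposition 4.4.** *Let $g>0$ and $n\ge1$. Every network has a division into $2n+2$ populations such that*

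$$\big|\sqrt F-\sqrt{\hat F}\big|\le C(g,\Lambda)\left[(g\Lambda)^nn^{-n/2}+n^{3/2}N^{-1/2}\right]$$

*simultaneously for all complex $z$ with $|z|\le g$ and $\|(I-zB)^{-1}\|\le\Lambda$.*

For large $N$, one division into $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ populations thus gives accuracy $\epsilon$ at all these frequencies. The proof is also in Appendix D.

## 5 Networks that motifs cannot tell apart

The bounds of order $1/M$ and $1/M^2$ come from a single network. A quarter of its cells carry two independent variables, $s$ and $t$, which shift their in-degree and out-degree. With $M$ populations one can resolve $t$ to precision about $1/M$. One cannot make the *product* of the precisions for $s$ and $t$ much smaller than $1/M$.

Given any division, we add a pathway that reads out the unresolved part of these variables. The pathway passes through cells with hidden signs, which the population labels do not see. It cancels from the frequency of a motif unless that motif contains one of the paths in Theorem 4.1. Nevertheless, it changes $F$. For families without the chain, we instead change how $s$ and $t$ are paired within each population.

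These networks are excitatory. Their connection probability can be placed arbitrarily close to any $p\in(0,1)$ with $zp<1-1/\Lambda$, with constants that then depend on $p$.

## 6 Discussion

### Summary: predicting mean covariance from labelled motifs

For large dense networks, tree motifs and three-cell motifs leave one of four levels of uncertainty in the mean covariance. Second order resumming already achieves the best rate that can be guaranteed through third order. At fourth order, two suitably chosen populations remove the uncertainty. One population does not suffice for any of these families.

### Relationship to other studies

The closest works are Hu et al. (2013, 2014), which develop the multi-population expansion and study its accuracy numerically. Vegué et al. (2023) reduce network dynamics by grouping cells, and note the difficulty of anticipating how many groups are needed. Boedihardjo et al. (2023) bound the covariance lost by averaging over a partition. Dharmawan and Chin (2026) construct distinct block models with equal low order motif densities. To our knowledge, there is no earlier classification of what labelled motifs can determine under an optimal division.

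Several of our tools are borrowed:

- Cancellation through hidden signs is in the spirit of Cai, Fürer and Immerman (1992).
- The approximation $1+Zf$ is Sloan's (1976) iteration.
- Eq. (2) below is the adjoint error correction of numerical analysis (Pierce and Giles, 2000).
- Lemma B.1 is a version of the counting lemma (Lovász, 2012).
- Appendix C uses weak regularity in the sense of Frieze and Kannan (1999).

### Limitations

Our results concern the linear response formula with fixed $z$ and $\Lambda$. They are worst-case statements, and typical networks may be easier to predict.

The optimal divisions use knowledge of the network. Proposition 4.3 certifies a given division, but it does not find a good one from motif counts alone. Finally, the classification leaves out motifs on four or more cells that contain cycles. In particular, we do not determine the rate for the family of all four-cell motifs.

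### Extensions

The upper bounds use only $|b(j,i)|\le1$ and the bound on $(I-Z)^{-1}$. They therefore hold for networks with inhibition, provided motifs are counted with their signed weights. It would be useful to know whether a measurable property of cells gives tags with a small certified error $\delta$.

## Appendix A. Proof of the upper bounds in Theorem 4.1

Call a vector *simple* if it is constant on each population. We use four observations.

**Binning.** Suppose $\|v\|_\infty\le D$. Cut $[-D,D]$ into $k$ equal intervals and group the cells by the value of $v$. The vector of group averages is within $2D/k$ of $v$ in every entry.

**Tagging.** Suppose $\|v\|_\infty\le D$. Draw $f(i)\in\{-D,D\}$ independently with mean $v(i)$. Each entry of $B(f-v)$ is centred and has variance at most $D^2/N$. Some choice of $f$ therefore satisfies

$$\|B(f-v)\|\le D/\sqrt N .$$

The same holds with $B^T$ in place of $B$. Splitting each population in two makes $f$ simple.

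**Residuals.** For real vectors $\hat x,\hat y$, put

$$e=1-(I-Z)\hat x,\qquad \sigma=\hat x-(I-Z^T)\hat y .$$

Then $x-\hat x=(I-Z)^{-1}e$, so $\|x-\hat x\|\le\Lambda\|e\|$. Also $\langle\hat x,x-\hat x\rangle=\langle\hat y,e\rangle+\langle\sigma,x-\hat x\rangle$. Expanding $\|x\|^2$ gives

$$\big|F-\|\hat x\|^2-2\langle\hat y,e\rangle\big|\le2\Lambda\|\sigma\|\|e\|+\Lambda^2\|e\|^2 .\tag{2}$$

**Transfer.** A simple vector in one network defines a simple vector in a second network, with the same value on each population. Let $f,g$ be simple and let $Q$ be a product of factors $B$ and $B^T$. Then $\langle f,Qg\rangle$ is a linear combination of labelled frequencies of the path spelled by $Q$, reading $B$ as $\rightarrow$ and $B^T$ as $\leftarrow$.

If this path lies in $\mathcal F$ and $f,g$ are bounded, the inner product changes by $o(1)$ between $\zeta$-close networks. Here $o(1)$ tends to zero with $\zeta$ at fixed $M$, uniformly over networks with $N\ge1/\zeta$. We then say that the inner product *transfers*. All simple vectors below have entries bounded by $C$.

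Since $F\le\Lambda^2$, the upper bound in (a) is immediate. So are those in (c) and (d) for $M=1$. Assume now that $M\ge2$.

**Case (d).** Bin $x$ into $M$ groups, and let $\hat x$ be the vector of group averages. Then $\|e\|\le C/M$. Both $\|\hat x\|^2$ and $\|e\|^2$ transfer, because $\mathcal F$ contains the diverging motif. Applying $\|x-\hat x\|\le\Lambda\|e\|$ in each network gives $|F'-F|\le C/M+o(1)$.

**Case (b).** Tag $x$ to obtain a simple $f$ with $\|B(f-x)\|=o(1)$. Put

$$\hat x=1+Zf,\qquad \rho=\hat x-f,\qquad\text{so that } e=Z\rho .$$

In the first network, $\hat x-x=Z(f-x)$, and hence $\|B\rho\|=o(1)$.

Let $\mathcal F$ contain the outward zigzag with parameter $k$. The quantity $\langle\rho,(B^TB)^k\rho\rangle$ transfers, and it is at most $\|B\rho\|^2=o(1)$ in the first network. Hölder's inequality for the spectral measure of $B^TB$ gives

$$\|B\rho\|^2\le\|\rho\|^{2-2/k}\langle\rho,(B^TB)^k\rho\rangle^{1/k}.\tag{3}$$

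Thus $\|e\|=o(1)$ in the second network as well. Since $\|\hat x\|^2$ transfers, $F'-F=o(1)$.

**Case (c), with an inward zigzag.** Bin $x$ into $\lfloor M/2\rfloor$ groups, and let $\hat x=f$ be the vector of group averages. As in case (d), $\|e\|\le C/M+o(1)$ in both networks.

The vector $v=(I-Z^T)^{-1}f$ has bounded entries, since $v=f+Z^Tv$. Tag it to obtain a simple $g$ with $\|B^T(g-v)\|=o(1)$. Put $\hat y=f+Z^Tg$, so that

$$\sigma=Z^T(\hat y-g).$$

In the first network $\|\sigma\|=o(1)$. The quantity $\langle\hat y-g,(BB^T)^k(\hat y-g)\rangle$ transfers by the inward zigzag. Eq. (3), with $B^T$ in place of $B$, then gives $\|\sigma\|=o(1)$ in the second network.

Finally, $\|\hat x\|^2+2\langle\hat y,e\rangle$ transfers because $\mathcal F$ contains the chain. Eq. (2) gives $|F'-F|\le C/M^2+o(1)$.

**Case (c), with a source-centred path.** The path is not an outward zigzag. Up to the direction of reading, it is therefore $\rightarrow\leftarrow\rightarrow\leftarrow$ or $\rightarrow\leftarrow\rightarrow\rightarrow$. In either case $\mathcal F$ contains the diverging, converging and chain motifs.

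Bin the bounded vector $y=(I-Z^T)^{-1}x$ into $\lfloor M/2\rfloor$ groups, and let $\hat y=g$ be the vector of group averages. Tag $x$, and define $f,\hat x,\rho$ as in case (b). In the first network,

$$\|B\rho\|=o(1),\qquad \|\sigma\|\le\|(I-Z^T)(y-g)\|+o(1)\le C/M+o(1).$$

Since $\sigma=1-g+Zf+Z^Tg$, the quantity $\|\sigma\|^2$ transfers. Now set

$$\tilde\rho=\rho-\sigma=g-f-Z^Tg .$$

- If $\rightarrow\leftarrow\rightarrow\leftarrow$ lies in $\mathcal F$, then $\|B\tilde\rho\|^2$ transfers. We have $\|B\tilde\rho\|\le C/M+o(1)$ in the first network, and hence in the second. In the second network, $\|B\rho\|\le\|B\tilde\rho\|+\|\sigma\|$.
- If $\rightarrow\leftarrow\rightarrow\rightarrow$ lies in $\mathcal F$, then $\langle B\tilde\rho,B\rho\rangle$ transfers, and it is $o(1)$. In the second network, $\|B\rho\|^2\le o(1)+\|\sigma\|\|B\rho\|$.

Either way, $\|e\|=z\|B\rho\|\le C/M+o(1)$ in both networks. The quantity $\|\hat x\|^2+2\langle g,e\rangle$ involves only paths with at most two edges, so it transfers. Eq. (2) gives $|F'-F|\le C/M^2+o(1)$. ∎

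## Appendix B. Proof of the lower bounds in Theorem 4.1

### B.1 Reduction to weighted networks

We first allow $b(j,i)\in[0,1]$, with the same definitions of $B$, $F$ and frequencies.

**Lemma B.1.** *Every weighted network on $N$ cells can be replaced by a $0/1$ network on the same cells so that $B$, in operator norm, and all labelled frequencies from $\mathcal F$ change by $O(N^{-1/4})$. The bound holds simultaneously for all divisions.*

*Proof.* Draw independent entries $b^0(j,i)\in\{0,1\}$ with means $b(j,i)$. Let $\Delta$ be either the matrix $b^0-b$, or the off-diagonal part of the matrix

$$b^0(j,i)b^0(i,j)-b(j,i)b(i,j).$$

Its entries are centred and bounded by one. They are independent, apart from symmetry in the second case. Hence $\mathbb E\operatorname{tr}(\Delta\Delta^T)^2\le2N^3$, and some realization has $\|\Delta\|/N=O(N^{-1/4})$ for both matrices.

In a frequency, replace the factors belonging to one pair of vertices at a time. When the other vertices are fixed, the remaining factors form a function of $j$ times a function of $i$, each bounded by one. Each replacement therefore costs at most $(\|\Delta\|+1)/N$. ∎

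Fix $p\in(0,1)$ and $\kappa>0$ such that

$$\kappa<\min(p,1-p),\qquad z(p+\kappa)<1-1/\Lambda,\qquad z\kappa\le1/(2\Lambda).$$

All networks below have $|b-p|\le\kappa$, so $\|Z\|\le z(p+\kappa)$. They are admissible, and remain so after rounding when $N$ is large.

Replacing every cell by the same number of copies changes neither $F$ nor any frequency. By Lemma B.1 and the continuity of $F$, it suffices to do the following. We give arbitrarily large weighted networks, and for each division we construct a second weighted network with exactly the same labelled frequencies and a different $F$.

### B.2 The base network

Take four groups of $m^2$ cells each: the core, the senders $S$, the receivers $T$, and the reserve. Core cells are indexed by pairs $(s,t)$ from the grid $\{(2k-1-m)/m:1\le k\le m\}^2$. Extend $s$ and $t$ by zero to the other groups. Set

$$b(j,i)=p+\kappa\,t(j)1_T(i)+\kappa\,1_S(j)s(i).$$

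We let $m\to\infty$ with $M$ fixed. Direct substitution gives

$$x=\alpha\left(1+\tfrac{z\kappa}4t+\nu1_S\right),\qquad \nu=\tfrac{z^2\kappa^2}4\langle s,t\rangle,\qquad \alpha=\frac1{1-zp(1+\nu/4)} .\tag{4}$$

In the base network $\nu=0$. Eq. (4) remains valid if $s$ and $t$ are paired differently on the core.

Let $y=(I-Z^T)^{-1}x$. Since $b\ge0$, we have $y\ge x\ge1$. On the core, the equation $y=x+Z^Ty$ gives

$$y=(\text{a function of }t)+\beta s,\qquad \beta=z\kappa\langle1_S,y\rangle\ge z\kappa/4 .\tag{5}$$

We will use *median signs*. Suppose the core is cut into blocks, and let $v$ be $s$ or $t$. In each block, let $h$ be the sign of $v$ minus its median. On ties, give $h$ the constant value in $[-1,1]$ that makes its block mean zero. The core average of $hv$ is then the mean absolute deviation of $v$ from its block medians.

We write $u\otimes v$ for the kernel $u(j)v(i)$. Let $L\ge2$ be at least the order of every motif in $\mathcal F$. Fix any division into $M$ populations. Copies of a cell always inherit its population.

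We also need a fact about paths:

> A path that begins with $\rightarrow\rightarrow$ and ends with $\leftarrow\leftarrow$ contains an inward zigzag.

To see this, take the first occurrence of $\leftarrow\leftarrow$ and the last occurrence of $\rightarrow\rightarrow$ before it. Between them the arrows alternate. Reversing all arrows gives the corresponding statement for outward zigzags.

### B.3 No diverging motif: the bound $c$

Double every cell. Let $\phi$ be $+1$ and $-1$ on the two copies of each reserve cell, and zero elsewhere. Consider $b'=b+\kappa\,\phi\otimes h$, where $|h|\le1$ and $h$ is equal on the two copies of each cell.

We have $B\phi=0$ and $\phi\perp h,x$. Therefore $x'=x+z\kappa\langle h,x\rangle\phi$, and

$$F'-F=\tfrac14z^2\kappa^2\langle h,x\rangle^2 .\tag{6}$$

Expand a labelled frequency of $b'$, and call an edge *marked* if it takes the added term. Summing over the two copies shows that a term vanishes unless every vertex has an even number of outgoing marked edges.

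If $\mathcal F$ lacks the diverging motif, every out-degree is at most one, so all frequencies are unchanged. Taking $h=1$ proves (a).

### B.4 No outward zigzag: the bound $c/M^2$

Use the construction of B.3. Let $h$ be the median sign of $t$ on blocks of fixed population and fixed $s$, extended by zero outside the core. Let $d_t$ be the corresponding mean absolute deviation.

By Markov's inequality, at least $3/4$ of the core lies within $4d_t$ of its block median. For each population these cells make up a fraction at most $4d_t+1/m$ of the core. Thus $M(4d_t+1/m)\ge3/4$. Eqs. (4) and (6) give $F'-F\ge c/M^2$ for large $m$.

It remains to check the frequencies. Consider a nonzero term with marked edges. These run from the reserve to the core, and each reserve vertex has even marked degree.

*The motif has at most three cells.* The marked edges must be two edges from one reserve vertex to two core vertices. All other edges among these vertices have the constant weight $p$. Summing over either core vertex gives zero, a contradiction.

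*The motif is a tree.* Take a component of the marked edges. Its leaves lie in the core. If a leaf has no outgoing edge in the motif, then its factors other than $h$ depend only on its population and on $s$, and the sum vanishes. So every leaf has an outgoing edge. The path between two leaves, extended by these edges, begins with $\leftarrow\leftarrow$ and ends with $\rightarrow\rightarrow$. It contains an outward zigzag, again a contradiction.

All frequencies are therefore unchanged, which proves the lower bound in (c).

### B.5 No inward zigzag and no source-centred path: the bound $c/M$

Let $h$ be the median sign of $t$ on blocks of fixed population. Let $h'$ be the median sign of $s$ on blocks of fixed population and fixed $t$. Denote the mean absolute deviations by $d_t,d_s\le1$.

At least half of the core has $t$ within $4d_t$ of its median and $s$ within $4d_s$ of its median. Counting these cells in each population gives

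$$M(4d_t+1/m)(4d_s+1/m)\ge\tfrac12 .$$

Hence $d_td_s\ge c/M$ for large $m$.

Replace every cell by $2L$ copies, and arrange the core and reserve in layers.

- Half of the copies of each core cell form layer $0$. Restrict $h'$ to this layer.
- The other half form layer $L+1$. Restrict $h$ to this layer.
- Two copies of each reserve cell go to each layer $k=1,\dots,L$. Let $\phi_k$ be $+1$ and $-1$ on these two copies, and zero outside layer $k$.

Define

$$b'=b+\kappa\Big(h'\otimes\phi_1+\sum_{k=1}^{L-1}\phi_k\otimes\phi_{k+1}+\phi_L\otimes h\Big).$$

**The frequencies are unchanged.** Expand as before, and also fix the layer of each endpoint of a marked edge. Marked edges go from one layer to the next. In a nonzero term, each vertex in layers $1,\dots,L$ has even marked degree.

On at most three cells, layered edges contain no triangle or reciprocal pair. The marked edges must then join one reserve vertex to two core vertices. All other edges have weight $p$, and the sum vanishes as in B.4.

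In a tree, take a marked component. It has at most $L$ edges, so it cannot meet both layer $0$ and layer $L+1$. All its leaves therefore lie in just one of these layers.

*The leaves lie in layer $L+1$.* Each leaf must have a further edge in the motif, since $h$ has mean zero in every population. A vertex of lowest layer in the component has at least two outgoing marked edges. Both of their endpoints have a further edge in the motif. This gives a source-centred path, which is excluded.

*The leaves lie in layer $0$.* Each leaf must have an incoming edge. Otherwise its factors other than $h'$ depend only on its population and on $t$, and the sum vanishes. The path between two leaves, extended by these edges, begins with $\rightarrow\rightarrow$ and ends with $\leftarrow\leftarrow$. This gives an inward zigzag, which is also excluded.

**The covariance changes.** Put $u=(I-Z)^{-1}h'$ and $\omega=\|\phi_k\|^2=1/(4L)$. We have $B\phi_k=0$, and each $\phi_k$ is orthogonal to $x$, $u$ and $h$. The equation for $x'$ gives

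$$x'=x+c_0u+\sum_{k=1}^Lc_k\phi_k,\qquad c_L=z\kappa\langle h,x'\rangle,\qquad c_k=z\kappa\omega\,c_{k+1}\quad(0\le k<L).$$

With $\eta=(z\kappa)^{L+1}\omega^L$, it follows that

$$c_0=\frac{\eta\langle h,x\rangle}{1-\eta\langle h,u\rangle}.$$

Since $|\eta\langle h,u\rangle|\le\eta\Lambda\le1/2$, Eq. (4) gives $c_0\ge c\,d_t$. By Eq. (5), $\langle x,u\rangle=\langle y,h'\rangle\ge c\,d_s$. Therefore

$$F'\ge\|x+c_0u\|^2\ge F+2c_0\langle x,u\rangle\ge F+c/M .$$

### B.6 No chain: the bound $c/M$

Let population $a$ contain a fraction $\pi_a$ of the core. Within it, let $\mu_a^s$ and $\mu_a^t$ be the distributions of $s$ and $t$. Let $h'_a(s)$ and $h_a(t)$ be their median signs, with mean absolute deviations $d_{s,a}$ and $d_{t,a}$. The counting argument of B.5 gives

$$(4d_{s,a}+1/m)(4d_{t,a}+1/m)\ge\pi_a/2 .$$

Construct two new networks by giving $(s,t)$, within population $a$, the joint distribution

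$$\mu_a^s(s)\,\mu_a^t(t)\,\big(1\pm h_a'(s)h_a(t)\big).$$

These probabilities are rational, so they can be realized by copying cells. The marginals are unchanged.

Without the chain, every motif in $\mathcal F$ is either the reciprocal pair or has only pure sources and pure sinks. In both cases, once the groups of the vertices are fixed, the factors at a core vertex involve at most one of $s$ and $t$. For the reciprocal pair this uses $S\cap T=\emptyset$. All labelled frequencies are therefore unchanged.

The two values of $\langle s,t\rangle$ differ by

$$\tfrac12\sum_a\pi_ad_{s,a}d_{t,a}\ge c\sum_a\pi_a^2-C/m\ge c/M-C/m .$$

By Eq. (4),

$$F=\alpha^2\left(1+\nu/2+\nu^2/4+(z\kappa/4)^2\|t\|^2\right).$$

Here $|\nu|\le1/16$, and $\alpha\ge1$ increases with $\nu$, so $dF/d\nu\ge1/4$. For large $m$, at least one of the two new networks thus differs from the base network by $c/M$ in $F$.

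A family in case (d) either lacks the chain, or has no inward zigzag and no source-centred path. Hence B.5 and B.6 together prove (d).

### B.7 One population does not suffice

Index the cells by $L$ independent signs $\phi_1,\dots,\phi_L$. With $\tau=\kappa/(L+1)$, set

$$b_\pm=p+\tau\Big(\pm1\otimes\phi_1+\sum_{k=1}^{L-1}\phi_k\otimes\phi_{k+1}+\phi_L\otimes1\Big).$$

Changing the signs of $\phi_1,\dots,\phi_k$ moves the symbol $\pm$ to any chosen one of the $L+1$ terms. Each product in the expansion of a frequency omits at least one term. Hence $b_+$ and $b_-$ have the same frequencies for $M=1$. However,

$$F(b_\pm)=\frac{\sum_{k=0}^L(z\tau)^{2k}}{\left(1-zp\mp(z\tau)^{L+1}\right)^2},$$

and these values differ. This completes (b), and the proof of Theorem 4.1. ∎

## Appendix C. Proof of Proposition 4.2

Write the singular value decomposition of $B$ as $\sum_i\lambda_i\,\xi_i\otimes\psi_i$, with $\lambda_i$ decreasing. Since $\sum_i\lambda_i^2\le1$, we have $\lambda_{k+1}\le k^{-1/2}$.

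Each vector $\lambda_i\psi_i=B^T\xi_i$ has entries in $[-1,1]$. Bin each of the first $k$ such vectors into $2k$ intervals. For the resulting division, and for any refinement of it, $\|\Theta\lambda_i\psi_i\|\le1/k$ for $i\le k$. Hence $\|B\Theta\|\le2/\sqrt k$.

Fix $k$ so that $\Lambda z\|Z\Theta\|\le1/2$, and put $M_0=(2k)^k$. Refine the division by binning $x$ into $\lfloor M/M_0\rfloor$ intervals. Then $\|\Theta x\|\le C/M$.

Let $D=I-HZH-HZ\Theta ZH$. For simple $v$,

$$(I-Z)(v+\Theta Zv)=Dv-\Theta Z\Theta Zv .$$

Therefore $\|v\|\le\|v+\Theta Zv\|\le\Lambda\|Dv\|+\|v\|/2$. So $D$ is invertible on simple vectors, with inverse of norm at most $2\Lambda$. On the range of $\Theta$ it is the identity.

Projecting the equation $x=1+Zx$ gives

$$DHx=1+HZ\Theta Z\Theta x,\qquad \Theta ZHx=\Theta x-\Theta Z\Theta x .$$

It follows that $u=D^{-1}1$ satisfies $\|u-Hx\|\le C\|\Theta x\|$ and $\|\Theta Zu\|\le C\|\Theta x\|$. Since $F=\|Hx\|^2+\|\Theta x\|^2$, we obtain $|F_{\rm res}-F|\le C/M$. ∎

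## Appendix D. Proofs of Propositions 4.3 and 4.4

The bound $|\sqrt F-\sqrt{\hat F}|\le\Lambda\delta$ follows from $x-\hat x=(I-Z)^{-1}e$, and holds for complex $z$ as well. For $\hat x=1+Zf$, the residual is $e=(I-Z)Z(x-f)$. Thus, for every simple $f$,

$$\delta\le|z|(1+|z|)\,\|B(f-x)\| .\tag{7}$$

Tagging $x$ with $D=1+z\Lambda$ proves Proposition 4.3.

For Proposition 4.4 we use a theorem of Moret (1997), in the form given by Blechta (2020). If $I-Z$ is invertible, there is a vector $x_n$ in the span of $1,Z1,\dots,Z^{n-1}1$ such that

$$\|1-(I-Z)x_n\|\le\min\Big\{1,\ \prod_{j=1}^n\|(I-Z)^{-1}\|\,\lambda_j(Z)\Big\},$$

where $\lambda_j(Z)$ are the singular values of $Z$. Since $\sum_j\lambda_j(B)^2\le1$, the product is at most $(g\Lambda)^nn^{-n/2}$. The vector $\tilde x=1+Zx_n$ therefore satisfies

$$\|\tilde x\|_\infty\le1+2g\Lambda,\qquad \|x-\tilde x\|\le(g\Lambda)^{n+1}n^{-n/2}.$$

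The real and imaginary parts of $\tilde x$ lie in $V=\operatorname{span}_{\mathbb R}\{1,B1,\dots,B^n1\}$. This space does not depend on $z$ and has dimension $d\le n+1$. By Auerbach's lemma, $V$ has a basis $u_1,\dots,u_d$ with $\|u_i\|_\infty=1$ in which every coefficient of a vector $v$ is at most $\|v\|_\infty$ in absolute value. Hence $\tilde x=\sum_i\alpha_iu_i$ with $|\alpha_i|\le C$.

Independently assign each cell $j$ to population $(i,\pm)$ with probability $(1\pm u_i(j))/(2d)$. Set $f_i=d(\chi_{i,+}-\chi_{i,-})$. The entries of $f_i$ are independent, with means $u_i(j)$ and variances at most $d$. Some assignment therefore has

$$\sum_i\|B(f_i-u_i)\|^2\le d^2/N .$$

For this assignment and every allowed $z$, the simple vector $f=\sum_i\alpha_if_i$ satisfies $\|B(f-\tilde x)\|\le Cd^{3/2}/\sqrt N$. Eq. (7) completes the proof. ∎
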